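# The spiked matrix model with structured priors: a short proof through the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Loureiro, Maillard, Krzakala and Zdeborová expressed the mutual information of the spiked Wigner model, for a generic non-separable prior, through that of a denoising problem. We give a simpler proof of this theorem. The moment of order $1+\varepsilon$ of the likelihood ratio is a subsolution of the one-dimensional heat equation, exactly and in every dimension. This follows from completing a square, and it reduces the hard half of the theorem to a Laplace integral in one variable. The proof uses no Franz–Parisi potential, no discretization of the overlap and no concentration estimate for the matrix model. It needs no rate in the concentration hypothesis on the prior. We also settle the role of a condition on the norm of the spike that is implicit in the original statement.

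## 1 Introduction

Signals of practical interest seldom have independent coordinates, and inference improves when their structure is taken into account. Spiked matrix models are a setting where this gain can be computed exactly. The main theorem of [1] does so for a generic prior, by reducing the estimation of a rank-one matrix to the denoising of a vector. The purpose of this paper is to prove that reduction by a shorter route.

**Spiked Wigner model ($vv^\intercal$):** A spike $v^\star\in\mathbb R^p$ has law $P_v$, and the data are

$$
Y=\frac1{\sqrt p}\,v^\star v^{\star\intercal}+\sqrt\Delta\,\xi . \tag{1}
$$

The noise $\xi$ is symmetric and independent of $v^\star$, with independent $\mathcal N(0,1)$ entries on and above the diagonal. We let $p\to\infty$ at fixed $\Delta>0$, and write

$$
\lambda=1/\Delta,\qquad \hat\rho_p=\|v^\star\|^2/p,\qquad \rho=\lim_{p\to\infty}\mathbb E\hat\rho_p .
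$$

### 1.1 Considered priors

The prior enters through the denoising problem $y=\sqrt r\,v^\star+z$, where $z\sim\mathcal N(0,\mathrm I_p)$. Its free entropy at a given spike, and the average of that quantity, are

$$
\psi_p(r,v)=\frac1p\,\mathbb E_z\log\int e^{\sqrt r\,z\cdot x+r\,v\cdot x-\frac r2\|x\|^2}\,\mathrm dP_v(x),\qquad \psi_p(r)=\mathbb E\,\psi_p(r,v^\star).
$$

In the notation of [1], $\psi_p(r,v)=-f_p^0(1/\sqrt r,v)$. We assume:

- **(H1)** The entries of $v^\star$ are bounded in absolute value by a constant $B$.
- **(H2)** For each $r\in[0,\lambda\rho]$, $\psi_p(r)$ has a limit $\psi(r)$.
- **(H3)** For each $r\in[0,\lambda\rho]$, $\mathbb E|\psi_p(r,v^\star)-\psi_p(r)|\to0$.

These are the hypotheses of [1, Theorem C.1], which is the precise form of Theorem 1 of that paper. The only change is that [1] requires the rate $C/\sqrt p$ in (H3).

### 1.2 Summary of main contributions

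**(i) One exact inequality gives the hard bound.** The upper bound on the mutual information is a short application of Guerra's interpolation [2, 3], and we keep it. The difficulty lies in the lower bound. For separable priors, that bound has been proved by message passing and spatial coupling [4, 5], the cavity method [6], adaptive interpolation [7] and Hamilton–Jacobi equations [8]. The general theorems of [9, 10] allow non-separable priors. However, they assume that the free energy of the matrix model itself concentrates, whereas (H3) concerns only denoising.

The simplest earlier proof we know is that of El Alaoui and Krzakala [11], which [1] adapts. It has five ingredients:

1. a decomposition of the partition function over a grid of overlaps;
2. concentration of each piece in the matrix noise, followed by a maximal inequality;
3. an interpolation for each piece (the Franz–Parisi potential), outside the Bayes-optimal setting;
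4. a second maximal inequality, over the spike;
5. a separate lemma for negative overlaps.

We replace these with the inequality $\partial_tu\le M^{-1}\partial_r^2u$, where $u$ is a moment of the likelihood ratio. It comes from the differentiation formula that already gives the easy bound. Integrating it against the heat kernel leaves only the denoising problem, where pointwise convergence in $r$ suffices. Gaussian concentration is used once, for denoising, because (H3) is stated after averaging over $z$.

**(ii) The hypotheses are clarified.** No rate is needed in (H3). Moreover, the passage from free energy to mutual information in [1] tacitly uses

$$
\hat\rho_p\to\rho\quad\text{in probability.} \tag{N}
$$

The statement in [1] does not say whether its hypotheses are imposed at all noise levels or at one, so we treat both readings. In the first, (N) follows from the hypotheses. In the second, (N) is necessary and sufficient for the formula, and an example shows that it cannot be omitted.

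## 2 Analysis of the mutual information

### 2.1 The replica-symmetric formula

For $0\le q\le\rho$, let

$$
i_{\rm RS}(\Delta,q)=\frac{(\rho-q)^2}{4\Delta}+\lim_{p\to\infty}\frac1p\,I\Big(v^\star;\,v^\star+\sqrt{\Delta/q}\;z\Big),
$$

where the last term is zero at $q=0$.

**Theorem 1** (Mutual information with a structured spike).

*(a) If (H1)–(H3) hold for every $\Delta>0$, then for every $\Delta>0$*

$$
\lim_{p\to\infty}\frac{I(Y;v^\star)}p=\inf_{0\le q\le\rho}i_{\rm RS}(\Delta,q). \tag{2}
$$

*(b) If (H1)–(H3) hold for one value of $\Delta$, then (2) holds at that value if and only if (N) holds.*

Appendix A is the complete proof of (2) in both cases. Appendix B, on which that proof does not depend, contains the "only if" statement and the example.

### 2.2 A moment inequality

As in [3, 8], consider the pair of observations

$$
\tilde Y=\sqrt{\frac t{2p}}\;v^\star v^{\star\intercal}+G,\qquad y=\sqrt r\,v^\star+z,\qquad t,r\ge0, \tag{3}
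$$

where the $p^2$ entries of $G$ and the $p$ entries of $z$ are independent standard Gaussians. The point $(t,r)=(\lambda,0)$ is the matrix model, up to the convention on the diagonal. The line $t=0$ is denoising.

We write $\mathbb E$ for expectation under (3), and $\mathbb E_0$ for expectation under pure noise, $(\tilde Y,y)=(G,z)$. Let $Z=Z(t,r)$ be the likelihood ratio of the first law to the second.

**Theorem 2** (Moments of the likelihood ratio). *Let $P_v$ have bounded support, let $0<M\le p$, and put $\varepsilon=M/p$. Then, for all $\lambda>0$,*

$$
\mathbb E_0\,Z(\lambda,0)^{1+\varepsilon}\;\le\;\sqrt{\frac M{\pi\lambda}}\int_0^\infty e^{-Mr^2/(4\lambda)}\;\mathbb E_0\,Z(0,r)^{1+\varepsilon}\,\mathrm dr . \tag{4}
$$

Since $\mathbb E_0Z^{1+\varepsilon}=\mathbb E\exp(M\cdot\frac1p\log Z)$, the moments in (4) are Laplace transforms of free entropies per variable. We will send $p\to\infty$ first and $M\to\infty$ afterwards. The integral then selects the maximum of $\psi(r)-r^2/(4\lambda)$, which is the variational problem in (2).

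The model for (4) is the classical Hubbard–Stratonovich transformation. The second moment

$$
\mathbb E_0Z^2=\iint e^{\frac t{2p}(x\cdot x')^2+r\,x\cdot x'}\,\mathrm dP_v(x)\,\mathrm dP_v(x')
$$

is a Curie–Weiss partition function, and it solves a heat equation in $(t,r)$. Theorem 2 rests on the fact that an inequality survives for moments of order between one and two.

The closest earlier idea is Mourrat's [8]. He shows that $\frac1p\mathbb E\log Z$ satisfies a viscous Hamilton–Jacobi inequality with an error term, and he concludes using concentration and viscosity solutions. For the moment of order $1+M/p$ there is no error term, and the inequality is linear. Non-integer moments of partition functions have been studied for spin glasses in [12, 13]. The square that we complete expresses the convexity of $(Z,w)\mapsto Z^{\varepsilon-1}w^2$, familiar from Beckner-type inequalities [14].

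# Appendix

## A Proof of the mutual information formula

We use Gaussian integration by parts and elementary facts on mutual information [15]: the chain rule, data processing, and the capacity $\frac12\log(1+\mathrm{snr})$ of a Gaussian channel. We also use Gaussian concentration [16, Theorem 5.5]: if $z$ is a standard Gaussian vector and $\phi$ is $L$-Lipschitz, then

$$
\mathbb E\,e^{\varepsilon\phi(z)}\le e^{\varepsilon\,\mathbb E\phi(z)+\varepsilon^2L^2/2}. \tag{5}
$$

### A.1 Notations, free entropies and derivatives

Set

$$
\ell(x)=\exp\Big(\sqrt{\tfrac t{2p}}\,x^\intercal\tilde Yx-\tfrac t{4p}\|x\|^4+\sqrt r\,y\cdot x-\tfrac r2\|x\|^2\Big),\qquad [h]=\int h(x)\,\ell(x)\,\mathrm dP_v(x).
$$

Here $\ell(x)$ is the density of (3), given $v^\star=x$, with respect to pure noise. Hence $Z=[1]$, and $\mathbb E\phi=\mathbb E_0(Z\phi)$ for functions $\phi$ of the observations. The first two posterior moments are $m_i=[x_i]/Z$ and $A_{ij}=[x_ix_j]/Z$.

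Let $F_p(t,r)=\frac1p\mathbb E\log Z$, so that $F_p(0,r)=\psi_p(r)$. The mutual information equals $\mathbb E\log(\ell(v^\star)/Z)$, which gives

$$
\frac1p\,I(v^\star;\tilde Y,y)=\frac t4\,\mathbb E\hat\rho_p^{\,2}+\frac r2\,\mathbb E\hat\rho_p-F_p(t,r). \tag{6}
$$

Our aim is to show that $F_p(\lambda,0)$ converges to

$$
\Phi=\sup_{0\le r\le\lambda\rho}\Big\{\psi(r)-\frac{r^2}{4\lambda}\Big\}.
$$

**Lemma A.1** (Differentiation). *Take either $h=1$ with $f(Z)=Z\log Z$ or $f(Z)=Z^{1+\varepsilon}$, or $h=(1,x_k)$ with $f(Z,w)=Z^{\varepsilon-1}w^2$. Let $H$ be the Hessian of $f$ at $[h]$. Then $\mathbb E_0f([h])$ is $C^1$ on $[0,\infty)^2$, and*

$$
\partial_r\,\mathbb E_0f([h])=\frac12\sum_j\mathbb E_0\big([x_jh]^\intercal H\,[x_jh]\big),\qquad
\partial_t\,\mathbb E_0f([h])=\frac1{4p}\sum_{i,j}\mathbb E_0\big([x_ix_jh]^\intercal H\,[x_ix_jh]\big).
$$

*Proof.* For $r>0$,

$$
\partial_r[h]=\sum_j\Big(\frac{y_j}{2\sqrt r}[x_jh]-\frac12[x_j^2h]\Big),\qquad \partial_{y_j}[h]=\sqrt r\,[x_jh].
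$$

Integration by parts in $y_j$ gives

$$
\mathbb E_0\big(y_j\,\nabla f\cdot[x_jh]\big)=\sqrt r\;\mathbb E_0\big([x_jh]^\intercal H\,[x_jh]+\nabla f\cdot[x_j^2h]\big).
$$

The terms $\nabla f\cdot[x_j^2h]$ cancel, and the first formula follows. For the second, replace $(r,x_j,y_j)$ by $(t,x_ix_j/\sqrt{2p},\tilde Y_{ij})$.

At fixed $p$, posterior moments are bounded and $Z^{\pm1}\le Ce^{C(\|y\|+\|\tilde Y\|)}$, locally uniformly in $(t,r)$. This justifies the computation. It also shows that $\mathbb E_0f([h])$ and both right-hand sides are continuous up to the boundary. ∎

### A.2 Guerra's upper bound on the mutual information

**Proposition A.1** (after [2, 3]). *Under (H1) and (H2), $\liminf_pF_p(\lambda,0)\ge\Phi$.*

*Proof.* Lemma A.1 with $f(Z)=Z\log Z$ gives

$$
\partial_rF_p=\frac{\mathbb E\|m\|^2}{2p},\qquad \partial_tF_p=\frac{\mathbb E\|A\|_F^2}{4p^2}.
$$

Since $A-mm^\intercal$ is a covariance matrix, $\|A\|_F\ge\|m\|^2$. By Jensen's inequality, for every $q\ge0$,

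$$
\partial_tF_p\ge(\partial_rF_p)^2\ge q\,\partial_rF_p-q^2/4 .
$$

Integrating along $r=q(\lambda-t)$ yields $F_p(\lambda,0)\ge\psi_p(\lambda q)-\lambda q^2/4$. Let $p\to\infty$ and optimize over $q\in[0,\rho]$. ∎

### A.3 The heat inequality

*Proof of Theorem 2.* Put $u(t,r)=\mathbb E_0Z^{1+\varepsilon}$ and $c=\varepsilon(1+\varepsilon)/2$. Lemma A.1 gives

$$
\partial_tu=\frac c{2p}\sum_{i,j}\mathbb E_0\big(Z^{1+\varepsilon}A_{ij}^2\big),\qquad
\partial_ru=c\sum_i\mathbb E_0\big(Z^{\varepsilon-1}[x_i]^2\big)\ge0 .
$$

Apply the lemma again to each term of $\partial_ru$. With $h=(1,x_i)$ we have $[x_jh]=Z\,(m_j,A_{ij})$, so

$$
\partial_r^2u=c\sum_{i,j}\mathbb E_0\big(Z^{1+\varepsilon}\,Q(A_{ij},m_im_j)\big),
$$

where, since $0<\varepsilon\le1$,

$$
\begin{aligned}
Q(a,b)&=a^2-2(1-\varepsilon)ab+\tfrac12(1-\varepsilon)(2-\varepsilon)b^2\\
&=\frac{\varepsilon}{2-\varepsilon}\,a^2+\frac{1-\varepsilon}{2(2-\varepsilon)}\big(2a-(2-\varepsilon)b\big)^2\;\ge\;\frac\varepsilon2\,a^2 .
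\end{aligned}
$$

As $\varepsilon p=M$, we have proved

$$
\partial_tu\le\frac1M\,\partial_r^2u,\qquad \partial_ru\ge0 . \tag{7}
$$

It remains to integrate (7) against the heat kernel. Let $g\sim\mathcal N(0,1)$, and for $0\le t\le\lambda$ set

$$
J(t)=\mathbb E_g\,u(t,s|g|),\qquad s=\sqrt{2(\lambda-t)/M}.
$$

By Jensen's inequality, $u\le\int\mathbb E_0\ell(x)^{1+\varepsilon}\,\mathrm dP_v(x)\le e^{C(t+r)}$, with $C$ depending on $p$. The three derivatives above are bounded by a constant times $u$. Thus $J$ is continuous on $[0,\lambda]$ and can be differentiated under the expectation on $(0,\lambda)$.

We have $s'=-1/(Ms)$. Integration by parts on the half-line reads $\mathbb E\,|g|\phi(|g|)=\mathbb E\,\phi'(|g|)+\sqrt{2/\pi}\,\phi(0)$. Together with (7), these give

$$
J'(t)=\mathbb E_g\Big(\partial_tu-\frac1M\partial_r^2u\Big)(t,s|g|)-\frac{\sqrt{2/\pi}}{Ms}\,\partial_ru(t,0)\le0 .
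$$

Hence $J(\lambda)\le J(0)$, which is (4). ∎

### A.4 From the heat inequality to a lower bound on the mutual information

**Proposition A.2.** *Under (H1)–(H3) and (N), $\limsup_pF_p(\lambda,0)\le\Phi$.*

*Proof.* We first bound $X_p(r)=\psi_p(r,v^\star)-r^2/(4\lambda)$. The quantity

$$
d_p(r,v):=\frac{r\|v\|^2}{2p}-\psi_p(r,v)=\frac1p\,D_{\rm KL}\big(\mathcal N(\sqrt r\,v,\mathrm I_p)\,\big\|\,\mathrm{Law}(y)\big) \tag{8}
$$

is nonnegative. It is nondecreasing in $r$ by data processing, since scaling $y$ and adding noise lowers $r$. Therefore, for $a\ge0$,

$$
X_p(\lambda\rho+a)-X_p(\lambda\rho)\le\frac a2(\hat\rho_p-\rho)-\frac{a^2}{4\lambda}\le\frac\lambda4(\hat\rho_p-\rho)_+^2 .
$$

With (H2) and (H3), this shows that for each fixed $r\ge0$

$$
X_p(r)\le\Phi+\frac\lambda4(\hat\rho_p-\rho)_+^2+o_{\mathbb P}(1), \tag{9}
$$

where $o_{\mathbb P}(1)$ tends to zero in probability.

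Now fix $M\ge1$, and take $p\ge M$ and $\varepsilon=M/p$. By Jensen's inequality, the left-hand side of (4), which equals $\mathbb E\,Z(\lambda,0)^\varepsilon$, is at least $e^{MF_p(\lambda,0)}$. On the right-hand side we bound $\mathbb E\,Z(0,r)^\varepsilon$ by (5), conditionally on $v^\star$. The gradient of $\log Z(0,r)$ in $z$ is $\sqrt r\,m$, whose norm is at most $B\sqrt{rp}$. We obtain

$$
e^{MF_p(\lambda,0)}\le\sqrt{\frac M{\pi\lambda}}\int_0^\infty\mathbb E\exp\Big(MX_p(r)+\frac{M^2B^2r}{2p}\Big)\,\mathrm dr . \tag{10}
$$

Since $d_p\ge0$, the exponent is at most $M\chi(r)$, where $\chi(r)=B^2r-r^2/(4\lambda)$. By (9), (N) and bounded convergence, the integrand has limit superior at most $e^{M\Phi}$ at each $r$. Fatou's lemma, with the integrable majorant $e^{M\chi}$, gives

$$
\limsup_pe^{MF_p(\lambda,0)}\le\sqrt{\frac M{\pi\lambda}}\int_0^\infty e^{M\min(\Phi,\chi(r))}\,\mathrm dr\le\sqrt{\frac M{\pi\lambda}}\;e^{(M-1)\Phi}\int_0^\infty e^{\chi(r)}\,\mathrm dr .
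$$

Take logarithms, divide by $M$, and let $M\to\infty$. ∎

### A.5 Main theorem

*Proof of (2) under (H1)–(H3) and (N).* Take $t=\lambda$. For $i<j$, the variables $(\tilde Y_{ij}+\tilde Y_{ji})/\sqrt2$ have the same joint law with $v^\star$ as the variables $Y_{ij}/\sqrt\Delta$. The differences $\tilde Y_{ij}-\tilde Y_{ji}$ are independent noise. In either model, the diagonal consists of $p$ Gaussian channels with signal-to-noise ratio at most $\lambda B^4/p$, so it adds at most $\lambda B^4/2$ to the mutual information. By (6),

$$
\frac1p\,I(Y;v^\star)=\frac\lambda4\,\mathbb E\hat\rho_p^{\,2}-F_p(\lambda,0)+O(1/p). \tag{11}
$$

By (N) and Propositions A.1 and A.2, this tends to $\lambda\rho^2/4-\Phi$. On the other hand, (6) at $(t,r)=(0,\lambda q)$ gives

$$
i_{\rm RS}(\Delta,q)=\frac{\lambda\rho^2}4+\frac{\lambda q^2}4-\psi(\lambda q).
$$

The infimum of this expression over $q\in[0,\rho]$ is also $\lambda\rho^2/4-\Phi$. ∎

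*Proof of Theorem 1(a).* It suffices to derive (N), which is immediate if $\rho=0$. If $\rho>0$, then (H3) holds for all $r>0$. By (8),

$$
\tfrac r2\,\hat\rho_p=\psi_p(r,v^\star)+d_p(r,v^\star).
$$

The first term on the right concentrates by (H3). The second is nonnegative, with mean $I(v^\star;y)/p\le\frac12\log(1+rB^2)$. Therefore

$$
\limsup_p\,\mathbb E|\hat\rho_p-\mathbb E\hat\rho_p|\le\frac2r\log(1+rB^2).
$$

Letting $r\to\infty$ proves (N). ∎

## B The norm of the spike at a single noise level

This appendix shows that nothing is lost by including (N) in Theorem 1(b).

### B.1 The condition is necessary

Assume (H1)–(H3) at one value of $\Delta$. Let

$$
\kappa(x)=\frac\lambda4\big(\|x\|^2/p-\rho\big)_+^2,
$$

which is at most $K=\lambda B^4/4$ on the support of the prior. Both sides of (4) are homogeneous of degree $1+\varepsilon$ in $P_v$. Hence (4) also holds for $Z'=[e^{-M\kappa}]$ in place of $Z$. Moreover,

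$$
\mathbb E_0(Z')^{1+\varepsilon}=\mathbb E\big(e^{-M\kappa(v^\star)}(Z')^\varepsilon\big),\qquad e^{-KM^2/p}Z^\varepsilon\le(Z')^\varepsilon\le Z^\varepsilon .
$$

So (10) remains true, up to a factor $e^{KM^2/p}\to1$, when $F_p(\lambda,0)$ is replaced by $F_p(\lambda,0)-\mathbb E\kappa(v^\star)$ and $X_p(r)$ by $X_p(r)-\kappa(v^\star)$. The bound (9) did not use (N). The end of the proof of Proposition A.2 therefore gives

$$
\limsup_p\big(F_p(\lambda,0)-\mathbb E\kappa(v^\star)\big)\le\Phi .
$$

Insert this in (11), and use $\mathbb E\hat\rho_p^{\,2}=\rho^2+\mathbb E(\hat\rho_p-\rho)^2+o(1)$:

$$
\frac1p\,I(Y;v^\star)\ge\inf_{0\le q\le\rho}i_{\rm RS}(\Delta,q)+\frac\lambda4\,\mathbb E(\rho-\hat\rho_p)_+^2-o(1).
$$

Thus (2) forces $\mathbb E(\rho-\hat\rho_p)_+\to0$. Since $\mathbb E\hat\rho_p\to\rho$, condition (N) follows. This completes the proof of Theorem 1(b). ∎

### B.2 The condition is not automatic

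**Proposition B.1.** *There are $r_0>0$ and priors on $\{-1,0,1\}^p$, with $\rho=3/4$, that violate (N) but satisfy (H2) and (H3) on $[0,r_0]$, with the rate $C/\sqrt p$. For these priors, (2) fails whenever $\lambda\rho\le r_0$.*

*Proof.* We mix two priors that have different norms and the same limiting free entropy on $[0,r_0]$.

**The two priors.** Let $j(r)$ be the mutual information of a uniform sign in Gaussian noise at signal-to-noise ratio $r$. It is $C^2$, and $j'$ is half the minimum mean-squared error [17], so $j'$ decreases from $1/2$ to $0$. Choose $r_0$ with $j'(r_0)=1/4$.

On $[0,j(r_0)]$, put $\Gamma(s)=2s-j^{-1}(s)/2$. Its derivative is Lipschitz and decreases from $1$ to $0$. Hence $\Gamma(s)=\mathbb E\min(s,R)$ for a random variable $R\in[0,j(r_0)]$ with bounded density. This formula extends $\Gamma$ to $\mathbb R$, still with a Lipschitz derivative.

Let $n=\lfloor\sqrt{p/2}\rfloor$, and let $R_k$ be the $k/n$-quantile of $R$. Uniformly in $s$,

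$$
\frac1n\sum_{k=1}^n\min(s,R_k)=\Gamma(s)+O(1/n).
$$

The prior $P^1$ is uniform on $\{\pm1\}^p$, so its free entropy is $r/2-j(r)$ at every spike. The prior $P^2$ has $n$ independent blocks of length $n$, and its remaining coordinates are zero. Block $k$ is uniform on a list of $L_k=\lceil e^{nR_k}\rceil$ sign vectors.

**Choice of the lists.** As in Shannon's random coding argument, draw all the listed vectors independently and uniformly. For block $k$, let $\imath_k$ and $\imath_k'$ be the values of $\log(\ell(v^\star)/Z)$ in the denoising problem on that block. In $\imath_k$, $Z$ is computed from the uniform prior on $\{\pm1\}^n$. In $\imath'_k$, it is computed from the list. Averaging also over the list, we have

$$
\imath_k'\le\log L_k,\qquad \mathbb E\,e^{\imath'_k-\imath_k}=1,\qquad \mathbb E\big(e^{-\imath_k'}\,\big|\,v^\star,y\big)\le L_k^{-1}+e^{-\imath_k}.
$$

The first relation keeps only the true vector in $Z$. The second is a change of measure to pure noise. The third averages over the other vectors of the list.

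It follows that $\delta_k=\imath_k'-\min(\imath_k,\log L_k)$ satisfies $\mathbb Ee^{\pm\delta_k}\le2$. By independence of the blocks, $\mathbb E\exp\sum_k|\delta_k|\le4^n$. By the inequalities of Jensen and Markov, at each $r$,

$$
\mathbb E\Big(\sum_k|\delta_k|\;\Big|\;\text{lists}\Big)\le2n
$$

except with probability at most $(4/e^2)^n$. Since $n(4/e^2)^n<1$, we can fix lists for which this holds at all the points $r=r_0a/n$, $1\le a\le n$.

**The free entropy of $P^2$.** Given the spike, $\imath_k$ is a sum of $n$ i.i.d. terms with mean $j(r)$ and bounded variance. Their law depends neither on the spike nor on $k$. At the chosen points, with errors measured in $L^1(P^2)$,

$$
p\,d_p(r,v^\star)=\sum_k\mathbb E_z\imath_k'=n^2\,\mathbb E\,\Gamma(\imath_1/n)+O(n)=n^2\,\Gamma(j(r))+O(n).
$$

The last step is Taylor's formula. Monotonicity of $d_p$ extends this estimate to all of $[0,r_0]$. Since $n^2=p/2+O(\sqrt p)$, the free entropy of $P^2$ is

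$$
\psi_p(r,v^\star)=\frac r4-\frac12\Gamma(j(r))+O(p^{-1/2})=\frac r2-j(r)+O(p^{-1/2}).
$$

**The mixture.** Take $P_v=(P^1+P^2)/2$, and let $Z^{(a)}$ be the denoising likelihood ratio of $P^a$. When $v^\star\sim P^a$, the variable $\log(Z/Z^{(a)})$ is at least $-\log2$ and has nonpositive mean. Its $L^1$ norm is therefore at most $2\log2$, and mixing changes the free entropies by $O(1/p)$ in $L^1$.

So (H2) and (H3) hold on $[0,r_0]$ with the stated rate, while $\hat\rho_p$ converges in law to the uniform distribution on $\{1/2,1\}$. By Section B.1, formula (2) fails. ∎
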